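\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\dist}{\mathsf d}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\Large\textbf{Volume Compression and the Exact Entropy Decay\\[2pt]
of Inhomogeneous Markov Semigroups}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract.} We study linear parabolic equations on $\R^d$
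with smooth time-dependent coefficients which satisfy the curvature criterion
of Collet and Malrieu, with complete diffusion metrics and an unbounded
intrinsic time $\tau$. The relative entropy $H$ of two orbits with finite
second moments is known to be $O(1/\tau)$, and we ask when this rate is the
true one. We show that $4\tau H$ converges to the squared distance between two
vectors of at most $d$ conserved moments. When the diffusion matrix is the
identity and the drift is Lipschitz in space, there are exactly $d$ such
moments if and only if the divergence of the drift, corrected by the curvature
bound, is almost surely integrable along the diffusion. In the same setting, a
weaker condition on this integral characterizes the equations whose orbits
approach the Gaussian kernel of the Ornstein-Uhlenbeck model. For these
equations and for compactly supported data, $H$ either varies regularly in
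$\tau$ with a negative integer index, or decays faster than every power.

\bigskip
\noindent\textbf{Résumé.} Sous le critère de courbure de Collet et Malrieu,
pour des métriques complètes et un temps intrinsèque $\tau$ non borné, nous
déterminons la limite de $\tau H$, où $H$ est l'entropie relative de deux
orbites ayant un moment d'ordre deux. Elle s'exprime à l'aide d'au plus $d$
moments conservés. Si la matrice de diffusion est l'identité et la dérive
lipschitzienne, la divergence de celle-ci le long des trajectoires décide de
l'existence de $d$ tels moments, ainsi que de la convergence vers le noyau
gaussien du modèle d'Ornstein-Uhlenbeck. Dans ce dernier cas, pour des données
à support compact, l'exposant de décroissance de $H$ est entier ou infini.

\tableofcontents

\section{Introduction}

\subsection{The Relative Entropy of Two Orbits}

Consider on $\R^d$ a family of elliptic operators
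\[
L_t=\sum_{i,j}a_{ij}(t,x)\partial_{ij}+\sum_i b_i(t,x)\partial_i .
\]
An \emph{orbit} is the family $(u_t)_{t\ge0}$ of the laws of a diffusion
generated by $L_t$. It solves $\partial_tu=L_t^*u$, and we use the same letter
for a measure and its density. The relative entropy
\[
H(u_t|v_t)=\int u_t\log\frac{u_t}{v_t}\,dx
\]
of two orbits is nonincreasing, whether or not the equation has an equilibrium.
Collet and Malrieu \cite{CM} obtained a rate of decay under the following
time-dependent version of the Bakry-Émery criterion:
\begin{equation}\label{crit}
\Gamma_2(t)(f)+\tfrac12\partial_t\Gamma(t)(f)\ge\rho(t)\,\Gamma(t)(f)
\quad\text{for all smooth }f.
\end{equation}
Here $\Gamma(t)(f,g)=\nabla f\cdot a(t,\cdot)\nabla g$ and
$\Gamma_2(t)(f)=\frac12L_t\Gamma(t)(f)-\Gamma(t)(f,L_tf)$. Set
\[
R(t)=\int_0^t\rho(s)\,ds,\qquad \tau(t)=\int_0^te^{2R(s)}\,ds .
\]
If $v_0$ satisfies a logarithmic Sobolev inequality with constant $c_0$, their
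estimate can be written
\begin{equation}\label{CMbound}
H(u_t|v_t)\le\frac{c_0}{c_0+\tau(t)}\,H(u_0|v_0).
\end{equation}

The criterion has since been studied in depth, notably in connection with the
Ricci flow. The Harnack inequality of Wang \cite{W}, extended to this setting
by Cheng \cite{Ch}, gives the rate $1/\tau$ for all data with a second moment.
On closed Ricci flows, Chow and Koirala \cite{CK} show that $\tau H$ is
nonincreasing when $v$ is a fundamental solution. They also relate near
equality in the corresponding Fisher information bound, at a given scale, to
an approximate splitting at a comparable scale.

The rate $1/\tau$ is attained by the Ornstein-Uhlenbeck model $a=I$,
$b=-\rho(t)x$. We ask \textbf{which other equations attain it, and with which
constant}. For the heat equation, the moment expansion of Duoandikoetxea and
Zuazua \cite{DZ} shows that the leading term of $u_t-v_t$ is given by the
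difference of the centres of mass. We shall see that a similar statement holds
under \eqref{crit}, when $\tau\to\infty$ and the metrics $a^{-1}$ are
complete. The coefficients need not converge, and neither reversibility nor
two-sided heat kernel bounds are assumed. The centre of mass is replaced by a
vector of $k\le d$ conserved moments.

\subsection{The Role of the Divergence of the Drift}

The main problem is then to read $k$ from the coefficients. Let $a=I$, and let
$b$ be Lipschitz in space. The criterion says that the symmetric part of
$\Jac b$ is at most $-\rho I$. Along a path $X$ of the diffusion, the quantity
\begin{equation}\label{comp}
C(s,t)=-\int_s^t\big(\dv b(r,X_r)+d\,\rho(r)\big)\,dr
\end{equation}
is therefore nonnegative. It measures the compression of volumes in excess of
that of the model. Our main result is that, when $\tau\to\infty$,
\[
k=d\quad\Longleftrightarrow\quad C(0,\infty)<\infty\ \text{almost surely}.
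\]
No moment of $C(0,\infty)$ is required, and no bound at large times is imposed
on the antisymmetric part of $\Jac b$. The difficulty lies in the implication
from right to left. Finite compression says that the stochastic flow is
eventually close to an infinitesimal isometry, but a \emph{random} rotation
would still erase the memory of the starting point. We have to show that the
rotation is deterministic, up to errors which are summable over the time
scales.

Collet and Malrieu also expressed the belief that their treatment of the
Gaussian intermediate asymptotics extends far beyond the heat equation.
Convergence to the heat kernel is known for some aggregation-diffusion
equations \cite{CGYZ}, and on fixed manifolds of nonnegative Ricci curvature
\cite{GPZ}. Divergence-free drifts are compared with the heat equation in
\cite{HRR}. In the present setting we obtain a necessary and sufficient
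condition, again in terms of \eqref{comp}.

Section 2 treats a linear example in which all the regimes can be computed.
The conserved moments are constructed in Section 3, and the limit of $\tau H$
is identified in Section 4. The last two sections assume $a=I$. Section 5
proves the criterion for $k=d$. Section 6 deals with intermediate asymptotics
and with the decay exponents of compactly supported data.

\section{The model case: a linear drift with variable strength}

Let $d=1$, let $\lambda\ge0$ be a smooth function with
$\Lambda(t)=\int_0^t\lambda$, and consider
\[
dX_t=\sqrt2\,dB_t-\lambda(t)X_t\,dt .
\]
We use the criterion with $\rho=0$, so that $\tau=t$ and $C(0,t)=\Lambda(t)$.
Thus $\lambda$ plays the part of the excess of curvature, which in general
depends on the position. The orbit issued from $x$ is Gaussian, with mean
$xe^{-\Lambda(t)}$ and variance $2e^{-2\Lambda(t)}\int_0^te^{2\Lambda}$. The
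relative entropy of the orbits issued from $x$ and $y\ne x$ is
\[
H(t)=\frac{(x-y)^2}{4\int_0^te^{2\Lambda(s)}\,ds}.
\]
Three regimes are of interest.
\begin{itemize}
\item If $\Lambda(\infty)<\infty$, then $4tH(t)\to(h_0(x)-h_0(y))^2$, where
$h_t(x)=e^{\Lambda(t)-\Lambda(\infty)}x$. The mean of $h_t(X_t)$ is conserved.
\item If $\Lambda(\infty)=\infty$ but $\Lambda(2t)-\Lambda(t)\to0$, then the
variance is still equivalent to $2t$. Now $tH(t)$ tends to zero, but it is
slowly varying.
\item If $\lambda(t)=\beta/(1+t)$ with $\beta>0$, then the variance is
equivalent to $2t/(1+2\beta)$, and $H(t)$ is of order $t^{-1-2\beta}$. Every
real exponent larger than one occurs.
\end{itemize}

\section{The conserved moments of an inhomogeneous semigroup}

\subsection{Notations}

The following assumption is in force throughout.

\medskip\noindent
\textbf{(H1)} The coefficients are smooth on $[0,\infty)\times\R^d$. For each
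$t$, $a(t,\cdot)^{-1}$ is a complete Riemannian metric, with distance
$\dist_t$. The criterion \eqref{crit} holds with a smooth function $\rho$, and
$\tau(t)\to\infty$.

\medskip
The operators $e^{-2R(t)}L_t$, parametrized by $\tau$, have the same orbits as
$L_t$. Their carré du champ is $e^{-2R}\Gamma$, and for them the left-hand
side of \eqref{crit} equals
$e^{-4R}(\Gamma_2+\frac12\partial_t\Gamma-\rho\Gamma)$. Hence they satisfy the
criterion with $\rho=0$. \emph{The theorems and Definition \ref{defH} are
stated for general $\rho$. In the lemmas, the proofs and the auxiliary
formulas we take $\rho=0$ and $\tau=t$.} We write $|\nabla f|^2$ for
$\Gamma(t)(f)$ when the time is clear.

The diffusion does not explode \cite{KP}. Let $P_{s,t}$ be its semigroup, and
let $p^x_{s,t}$ be the law at time $t$ of the diffusion started from $x$ at
time $s$. We use the following known inequalities, see \cite{CM} and
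\cite[Theorem 3.6]{Ch}:
\begin{gather}
|\nabla P_{s,t}f|\le P_{s,t}|\nabla f|,\label{grad}\\
2(t-s)|\nabla P_{s,t}f|^2\le P_{s,t}(f^2)-(P_{s,t}f)^2
\le2(t-s)P_{s,t}|\nabla f|^2,\label{poinc}\\
\Ent_{P_{s,t}}(f^2)\le4(t-s)P_{s,t}|\nabla f|^2.\label{lsi}
\end{gather}
By completeness and truncation, they hold for smooth functions which are
bounded or Lipschitz. The Harnack inequality \cite{W}, \cite[Section 3]{Ch},
written in dual form, states that for $r>1$
\begin{equation}\label{harn}
\int\Big(\frac{p^x_{s,t}}{p^y_{s,t}}\Big)^r dp^y_{s,t}
\le\exp\frac{r(r-1)\dist_s(x,y)^2}{4(t-s)},
\qquad
H(p^x_{s,t}|p^y_{s,t})\le\frac{\dist_s(x,y)^2}{4(t-s)} .
\end{equation}
Let $v$ be any orbit. Take $r=2$, apply the Cauchy-Schwarz inequality and
integrate in $y$. This gives
\begin{equation}\label{mean}
\big(P_{s,t}f(x)\big)^2\le\kappa_{s,t}(x)\int f^2\,dv_t,\qquad
\frac1{\kappa_{s,t}(x)}=\int e^{-\dist_s(x,y)^2/2(t-s)}\,v_s(dy).
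\end{equation}
The measures $v_s$ are tight for bounded $s$. Hence $\kappa_{s,t}(x)\to1$ as
$t\to\infty$, locally uniformly in $(s,x)$.

\subsection{The space of conserved moments}

\begin{dfntn}\label{defH}
A \emph{conserved moment} is a smooth function $(t,x)\mapsto h_t(x)$ on
$[0,\infty)\times\R^d$ such that
\[
\partial_th+L_th=0,\qquad h_0(0)=0,\qquad
\|h\|^2:=\sup_{t,x}\,e^{-2R(t)}\,\Gamma(t)(h_t)(x)<\infty .
\]
We denote by $\cH$ the space of conserved moments, and by $k$ its dimension.
\end{dfntn}

For $h\in\cH$, the process $h_t(X_t)-h_0(X_0)$ is a local martingale whose
bracket is at most $2t\|h\|^2$. Therefore $h_s=P_{s,t}h_t$, and
$\int h_t\,du_t$ is constant along every orbit with a first moment.

The Euclidean structure in the next lemma is modelled on the one which Li and
Tam \cite{LT} used for harmonic functions of linear growth. Inequality
\eqref{mean} takes the place of their mean value theorem.

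\begin{lmm}\label{lem:H}
The norm of $\cH$ is Euclidean, and $k\le d$. Let $h=(h^1,\dots,h^k)$ be an
orthonormal basis, and let $v$ be an orbit such that $v_0$ has a second moment
for $\dist_0$. Then the matrix $S_t=(\Gamma(t)(h^i_t,h^j_t))_{i,j}$ satisfies
\[
0\le S_t\le I,\qquad \int\tr(I-S_t)\,dv_t\longrightarrow0 .
\]
Moreover, the law of $Y_t=h_t/\sqrt{2t}$ under $v_t$ converges to
$\cN(0,I_k)$, together with its second moments.
\end{lmm}

\begin{proof}
Let $f\in\cH$. By \eqref{grad}, $\int|\nabla f_t|^2dv_t$ is nondecreasing, and
it is at most $\|f\|^2$. By \eqref{grad} and \eqref{mean}, its limit dominates
$|\nabla f_s(x)|^2$ for every $(s,x)$. Hence
\[
\|f\|^2=\lim_{t\to\infty}\int|\nabla f_t|^2\,dv_t,
\]
which is a quadratic form. For any finite orthonormal family, the definition
of the norm gives $S_t\le I$, and the last formula gives
$\int\tr(I-S_t)\,dv_t\to0$. So $S_t(x)$ is invertible for some $(t,x)$. It is
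a Gram matrix of vectors of $\R^d$, and thus $k\le d$.

The martingale $h_t(X_t)-h_0(X_0)$ has bracket $2\int_0^tS_r(X_r)\,dr$. After
division by $2t$, this bracket is bounded and tends to $I$ in $L^1$. The last
assertion follows from the martingale central limit theorem.
\end{proof}

Conserved moments will be produced by compactness.

\begin{lmm}\label{lem:cpt}
Let $t_n\to\infty$, and let $F^n$ solve $\partial_sF^n+L_sF^n=0$ on
$[0,t_n)\times\R^d$ with $F^n_0(0)=0$. Assume that
$\limsup_n\sup_K|\nabla F^n|\le1$ for each compact set
$K\subset[0,\infty)\times\R^d$. Then a subsequence converges, locally
uniformly with its derivatives, to an element of the unit ball of $\cH$.
\end{lmm}

\begin{proof}
Let $\chi$ be a test function of integral one. After one integration by parts,
$\frac d{ds}\int\chi F^n_s\,dx=-\int\chi L_sF^n_s\,dx$ involves only first
derivatives of $F^n$. So it is locally bounded, uniformly for large $n$. The
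sequence $F^n$ is therefore locally bounded, and the interior parabolic
estimates apply. They are valid at $s=0$ because the equation is backward.
\end{proof}

\section{The limit of the Kullback-Leibler distance}

Fix an orthonormal basis $h$ of $\cH$. Let $\cW_t$ be the
Kantorovich-Rubinstein distance associated with $e^{R(t)}\dist_t$.

\begin{thrm}\label{th:limit}
Assume \textup{(H1)}. Let $u$ and $v$ be two orbits whose initial data have a
second moment for $\dist_0$, and set
\[
\ell=\int h_0\,du_0-\int h_0\,dv_0\in\R^k,
\]
with $\ell=0$ if $k=0$. Then
\[
\lim_{t\to\infty}4\tau(t)\,H(u_t|v_t)
=\lim_{t\to\infty}\pi\tau(t)\,\|u_t-v_t\|_1^2
=\lim_{t\to\infty}\cW_t(u_t,v_t)^2=|\ell|^2 .
\]
\end{thrm}

\begin{proof}
Set $\xi_t=\sqrt{2t}\,(u_t/v_t-1)$ and $\Phi(x)=x\log x-x+1$, so that
\begin{equation}\label{Hxi}
2tH(u_t|v_t)=\int 2t\,\Phi\big(1+\xi_t/\sqrt{2t}\big)\,dv_t .
\end{equation}

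\emph{Compactly supported data.} By \eqref{mean} and duality,
$\xi_t\in L^2(v_t)$ and
\[
\|\xi_t\|_{L^2(v_t)}=\sup\Big\{\int P_{0,t}f\,d(u_0-v_0):\
f\in C_c^\infty,\ \int f^2dv_t\le2t\Big\}.
\]
Take $t_n\to\infty$ and admissible functions $f_n$, and put
$F^n_s=P_{s,t_n}f_n-P_{0,t_n}f_n(0)$. For $\theta\in(0,1)$ and $s<\theta t_n$,
we use in turn \eqref{grad}, \eqref{mean} and the first inequality of
\eqref{poinc}:
\[
|\nabla F^n_s(x)|^2\le\kappa_{s,\theta t_n}(x)
\int|\nabla F^n_{\theta t_n}|^2\,dv_{\theta t_n}
\le\frac{\kappa_{s,\theta t_n}(x)}{1-\theta}.
\]
Since $\theta$ is arbitrary, Lemma \ref{lem:cpt} applies. The supremum of
$\int f_0\,d(u_0-v_0)$ over the unit ball of $\cH$ is $|\ell|$, so
$\limsup\|\xi_t\|_{L^2(v_t)}\le|\ell|$. On the other hand, conservation gives
$\int\xi_tY_t\,dv_t=\ell$ for every $t$, and
$\int(\ell\cdot Y_t)^2dv_t\to|\ell|^2$ by Lemma \ref{lem:H}. Expanding the
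square, we obtain
\begin{equation}\label{lan}
\|\xi_t-\ell\cdot Y_t\|_{L^2(v_t)}\longrightarrow0 .
\end{equation}
Thus $\xi_t$ converges in law to $\cN(0,|\ell|^2)$, and $\xi_t^2$ is uniformly
integrable as $t\to\infty$. We have $0\le\Phi(x)\le(x-1)^2$, and
$\Phi(x)\sim(x-1)^2/2$ near $1$. So \eqref{Hxi} yields $4tH\to|\ell|^2$.

By \eqref{grad} and \eqref{poinc}, the variance of a $1$-Lipschitz function
under $v_t$ is at most $2t+O(1)$. The Cauchy-Schwarz inequality then gives
$\limsup\cW_t(u_t,v_t)\le|\ell|$.

\emph{General data.} Let $U$ be a large ball. Conditioning $u_0\otimes v_0$ on
$U\times U$ and on its complement, we get decompositions into orbits
\[
u=(1-\varepsilon)u'+\varepsilon u'',\qquad
v=(1-\varepsilon)v'+\varepsilon v'',
\]
where $u_0'$ and $v_0'$ are compactly supported. Let $\ell'$ be the vector
attached to $(u',v')$, and let $I_q$ be the integral of $\dist_0^q$ against
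$u_0\otimes v_0$ outside $U\times U$. As $U$ increases to $\R^d$, the numbers
$\varepsilon$, $I_1$, $I_2$ and $|\ell-\ell'|$ tend to zero. Convexity,
\eqref{harn}, Pinsker's inequality and \eqref{grad} give
\[
4t\varepsilon H(u''_t|v''_t)\le I_2,\qquad
\sqrt{2t}\,\varepsilon\|u''_t-v''_t\|_1\le I_1,\qquad
\varepsilon\,\cW_t(u''_t,v''_t)\le I_1 .
\]
By convexity again, $\limsup4tH(u_t|v_t)\le|\ell|^2$ and
$\limsup\cW_t(u_t,v_t)\le|\ell|$. From \eqref{lan} for $(u',v')$ we also get
\[
\limsup_{t\to\infty}\|\xi_t-\ell\cdot Y_t\|_{L^1(v_t)}
\le I_1+\sqrt k\,\big(|\ell-\ell'|+\varepsilon|\ell|\big),
\]
so the left-hand side is zero. Consequently
$\sqrt{2t}\,\|u_t-v_t\|_1\to|\ell|\sqrt{2/\pi}$, and $\xi_t$ still converges
in law to $\cN(0,|\ell|^2)$. Fatou's lemma in \eqref{Hxi} gives
$\liminf4tH\ge|\ell|^2$. Finally, $\ell\cdot h_t$ is $|\ell|$-Lipschitz and
its integral against $u_t-v_t$ is $|\ell|^2$. Hence $\cW_t(u_t,v_t)\ge|\ell|$.
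\end{proof}

\begin{rmrk}
For large $s$, the differential of $h_s$ has rank $k$ at some point. If the
orbits are started at such a time, the vectors $\ell$ fill a neighbourhood of
$0$ in $\R^k$. In this sense, $k$ is the number of directions in which the
rate \eqref{CMbound} is attained.
\end{rmrk}

\section{An explicit condition on the drift}

\subsection{Notations}

From now on we make the following assumption.

\medskip\noindent
\textbf{(H2)} Assumption (H1) holds with $a=I$, and $\Jac b$ is bounded on
$[0,T]\times\R^d$ for each finite $T$.

\medskip
Let $X$ solve $dX_t=b(t,X_t)\,dt+\sqrt2\,dB_t$ with $X_0=0$, and let $p_t$ be
the law of $X_t$. Define $C(s,t)$ by \eqref{comp}, and the variance deficit by
\[
\delta(t)=d-\frac{e^{2R(t)}}{2\tau(t)}\,\E|X_t-\E X_t|^2 .
\]
In the time $\tau$, the process $e^{R(t)}X_t$ has identity diffusion matrix,
and its drift has Jacobian $e^{-2R}(\Jac b+\rho I)$. This transformation
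preserves $k$, $C$, $\delta$ and the relative entropies. So we may keep the
convention $\rho=0$ together with $a=I$. Then
\begin{equation}\label{mono}
(b(t,x)-b(t,y))\cdot(x-y)\le0 .
\end{equation}

For matrices, $|\cdot|$ is the Hilbert-Schmidt norm. The letter $c$ denotes
positive constants which depend only on $d$. The Jacobian $J_{s,t}$ of the
stochastic flow solves $\partial_tJ_{s,t}=\Jac b(t,X_t)J_{s,t}$ with
$J_{s,s}=I$. It is a contraction with determinant $e^{-C(s,t)}$. Looking at
its singular values, we see that
\begin{equation}\label{det}
1-e^{-2C(s,t)}\le d-|J_{s,t}|^2 .
\end{equation}
For a smooth Lipschitz map $F$ we have
\begin{equation}\label{deriv}
\Jac(P_{s,t}F)(X_s)=\E\big[\Jac F(X_t)\,J_{s,t}\,\big|\,X_s\big].
\end{equation}

Two more facts will be useful. The two halves of \eqref{poinc} give
$\Var_{p_s}(P_{s,t}f)\le\frac s{t-s}(\Var_{p_t}f-\Var_{p_s}(P_{s,t}f))$, that
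is,
\begin{equation}\label{corr}
\Var_{p_s}(P_{s,t}f)\le\frac st\,\Var_{p_t}f,\qquad f\in L^2(p_t).
\end{equation}
Next, \eqref{mono} applied to two independent copies of $X$ gives
$\frac d{dt}\E|X_t-\E X_t|^2\le2d$. Therefore
\begin{equation}\label{delta}
0\le\delta\le d,\qquad t\delta(t)\ \text{is nondecreasing},\qquad
\delta(t)\le2\int_t^{2t}\delta(r)\,\frac{dr}r .
\end{equation}

\subsection{The rotation of the stochastic flow}

A small variance deficit forces the Jacobian to be close to a deterministic
isometry.

\begin{lmm}\label{lem:rot}
Set $\eta_{s,t}=d-|\E J_{s,t}|^2$. Then
$\int_0^t\eta_{s,t}\,ds\le2t\delta(t)$. Moreover, there are deterministic
orthogonal matrices $O_{s,t}$, measurable in $s$, such that
\[
|\E J_{s,t}-O_{s,t}|\le\eta_{s,t},\qquad
\E|J_{s,t}-O_{s,t}|^2\le2\eta_{s,t}.
\]
\end{lmm}

\begin{proof}
Let $F_s=P_{s,t}(\mathrm{id})$ and $e(s)=\E|\Jac F_s(X_s)|^2\le d$. The
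martingale $F_s(X_s)$ goes from $\E X_t$ to $X_t$, so
\[
\int_0^t(d-e(s))\,ds=t\delta(t).
\]
By \eqref{mono}, $(\partial_s+L_s)|\Jac F_s|^2\ge2|\nabla^2F_s|^2$. As
$|\Jac F_s|^2\le d$, Itô's formula and a localization give
$2\int_s^t\E|\nabla^2F_r(X_r)|^2\,dr\le d-e(s)$. Integrating in $s$, we find
\[
\int_0^t2r\,\E|\nabla^2F_r(X_r)|^2\,dr\le t\delta(t).
\]
By the Poincaré inequality \eqref{poinc} for $p_r$, the integrand dominates
the variance of $\Jac F_r(X_r)$. By \eqref{deriv}, this variance is
$e(r)-|\E J_{r,t}|^2$. Adding the two displayed formulas proves the first
assertion.

Take a measurable polar decomposition $\E J_{s,t}=O_{s,t}\Sigma$, where
$0\le\Sigma\le I$. Then $\tr(I-\Sigma)\le\tr(I-\Sigma^2)=\eta_{s,t}$. It
remains to note that $|\E J_{s,t}-O_{s,t}|\le\tr(I-\Sigma)$ and
$\E|J_{s,t}-O_{s,t}|^2\le2d-2\tr\Sigma$.
\end{proof}

Put $\bar X_t=X_t-\E X_t$, and consider the inward work of the drift,
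\[
A_t=-2\int_0^t\bar X_s\cdot\big(b(s,X_s)-\E\,b(s,X_s)\big)\,ds
=2d\,t-|\bar X_t|^2+2\sqrt2\int_0^t\bar X_s\cdot dB_s .
\]
Its mean is $2t\delta(t)$. The next lemma is the key estimate. It is essential
that the bound be linear in $\delta$, without a logarithmic loss.

\begin{lmm}\label{lem:A}
For all $t>0$, we have $\E A_t^2\le c\,t^2\delta(t)$.
\end{lmm}

\begin{proof}
Fix $t$, and write $O_s$, $\eta_s$, $\delta$ for $O_{s,t}$, $\eta_{s,t}$,
$\delta(t)$. Note that $O_t=I$ and $\eta_t=0$. For $s\le t$, set
\[
W_s=\sqrt2\int_0^sO_r\,dB_r,\qquad \zeta_s=O_s\bar X_s-W_s .
\]
Itô's formula for $|W_t|^2$ shows that
\begin{equation}\label{Adec}
A_t=-\zeta_t\cdot(\bar X_t+W_t)+2\sqrt2\int_0^tO_s^T\zeta_s\cdot dB_s .
\end{equation}
The vector $\zeta_s$ is centred. Its Malliavin derivative at time $r\le s$ is
$\sqrt2\,(O_sJ_{r,s}-O_r)$. Since $J_{r,t}=J_{s,t}J_{r,s}$ and $J_{r,s}$ is a
contraction,
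\[
|O_sJ_{r,s}-O_r|\le|O_s-J_{s,t}|+|J_{r,t}-O_r| .
\]
By Lemma \ref{lem:rot}, the Dirichlet energy of $\zeta_s$ on the Wiener space
satisfies
\[
\cE(\zeta_s)\le8\int_0^s(\eta_s+\eta_r)\,dr\le8t\eta_s+16t\delta .
\]
The Gaussian Poincaré inequality $\E|\zeta_s|^2\le\cE(\zeta_s)$ gives
$\int_0^t\E|\zeta_s|^2ds\le32t^2\delta$. This controls the stochastic integral
in \eqref{Adec}.

For the other term, let $\Xi=|\bar X_t+W_t|^2/t$. By \eqref{lsi} and Herbst's
argument, each coordinate of $\bar X_t$ is sub-Gaussian with variance
parameter $2t$, and so is each coordinate of $W_t$. Hence
$\E e^{\alpha\Xi}\le e$ for some $\alpha=\alpha(d)>0$. The variational formula
for the entropy and Gross's inequality on the Wiener space \cite{G} now give
\[
\alpha\,\E\big[|\zeta_t|^2\,\Xi\big]\le\Ent(|\zeta_t|^2)+\E|\zeta_t|^2
\le3\,\cE(\zeta_t)\le48\,t\delta .
\]
Thus the first term of \eqref{Adec} also has second moment at most
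$ct^2\delta$.
\end{proof}

\subsection{A comparison with the heat kernel}

The work $A$ and the compression $C$ are linked by an exponential inequality,
in the spirit of Jarzynski's identity \cite{J}. We write $\E_{s,x}$ for the
expectation when the diffusion starts from $x$ at time $s$. The flow of the
ordinary equation $\dot x=b(t,x)$ is denoted by $\varphi_{s,t}$. It is
$1$-Lipschitz by \eqref{mono}.

\begin{lmm}\label{lem:FK}
Let $0\le s_0<s<t$ and let $z$ be a $C^1$ curve. Let $g_r$ be the density of
$\cN(z_r,2(r-s_0)I)$, and set
\[
V(r,x)=-\frac{(x-z_r)\cdot(b(r,x)-\dot z_r)}{2(r-s_0)} .
\]
Then, for every continuous $f\ge0$,
\begin{equation}\label{FK}
\int g_s(x)\,\E_{s,x}\Big[f(X_t)\,
e^{\int_s^tV(r,X_r)\,dr-C(s,t)}\Big]\,dx\le\int fg_t\,dx .
\end{equation}
Moreover, for all $0\le s<t$ and all $x$,
\begin{equation}\label{TV}
\big\|p^x_{s,t}-\cN(\varphi_{s,t}(x),2(t-s)I)\big\|_1
\le2\,\E_{s,x}\big[1-e^{-C(s,t)}\big].
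\end{equation}
\end{lmm}

\begin{proof}
We have $\partial_rg=\Delta g-\dot z\cdot\nabla g=L_r^*g+(\dv b+V)g$. Let $U$
be a ball and $0\le f\in C^\infty_c(U)$. Let $w(s,x)$ be the expectation in
\eqref{FK}, restricted to the paths which stay in $U$. Then $w\ge0$ solves
$\partial_rw+L_rw+(\dv b+V)w=0$ in $U$, and vanishes on $\partial U$. If $\nu$
is the outer normal, Green's formula gives
\[
\frac d{dr}\int_Uwg\,dx=-\int_{\partial U}g\,\partial_\nu w\ge0 .
\]
Inequality \eqref{FK} follows by monotone convergence in $U$ and $f$.

Now choose $z_r=\varphi_{s_0,r}(x)$. Then $V\ge0$ by \eqref{mono}, so $V$ may
be dropped from \eqref{FK}. Take $f$ bounded and let $s\downarrow s_0$. We
find that the measure $f\mapsto\E_{s_0,x}[f(X_t)e^{-C(s_0,t)}]$ is dominated
by $g_t$. It is also dominated by $p^x_{s_0,t}$, and this proves \eqref{TV}.
\end{proof}

\subsection{The criterion}

\begin{thrm}\label{th:crit}
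Under \textup{(H2)}, the following are equivalent:
\begin{enumerate}[(i)]
\item $k=d$;
\item $\displaystyle\int_0^\infty\big|\dv b(t,X_t)+d\,\rho(t)\big|\,dt<\infty$
almost surely;
\item this integral is finite with positive probability;
\item $\displaystyle\int_1^\infty\delta(t)\,\frac{\tau'(t)}{\tau(t)}\,dt<\infty$.
\end{enumerate}
\end{thrm}

\begin{proof}
\emph{(i) implies (ii).} By Lemma \ref{lem:H}, $\Jac h_t$ is a contraction. So
\eqref{deriv} gives $\E|\Jac h_s(X_s)|^2\le\E|J_{s,t}|^2$. Use \eqref{det} and
let $t\to\infty$. As $C(0,s)$ is finite, we get
\[
\mathbb P\big(C(0,\infty)=\infty\big)\le\int\tr(I-S_s)\,dp_s,
\]
and the right-hand side tends to zero as $s\to\infty$.

Clearly (ii) implies (iii).

\emph{(iii) implies (iv).} Suppose that
$\Delta_m=\int_1^{2^m}\delta(t)\,dt/t$ tends to infinity. In Lemma
\ref{lem:FK}, take $s_0=0$ and $z_t=\E X_t$. Then $V(t,X_t)\,dt=dA_t/4t$. Set
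\[
D_j=\int_{2^j}^{2^{j+1}}V(t,X_t)\,dt
=\Big[\frac{A_t}{4t}\Big]_{2^j}^{2^{j+1}}
+\int_{2^j}^{2^{j+1}}\frac{A_t}{4t^2}\,dt,
\qquad D^{(m)}=\sum_{j=0}^{m-1}D_j .
\]
Since $\E A_t=2t\delta(t)$, we have $\E D^{(m)}=\frac12\Delta_m+O(1)$. Lemma
\ref{lem:A} and \eqref{delta} give $\E D_j^2\le c\,\delta(2^{j+1})$.

The variable $D_j$ depends only on the path of $X$ on $[2^j,2^{j+1}]$. By the
Markov property and \eqref{corr}, the correlation of $D_i$ and $D_j$ is at
most $2^{-(j-i-1)/2}$ in absolute value when $i<j$. Hence
\[
\Var D^{(m)}\le c\sum_{j=1}^m\delta(2^j)\le c\,(1+\Delta_m).
\]
By Chebyshev's inequality, $D^{(m)}\to+\infty$ in probability. But \eqref{FK}
with $s=1$ and $f=1$ reads
\[
\E\Big[\frac{g_1}{p_1}(X_1)\,e^{D^{(m)}-C(1,2^m)}\Big]\le1,
\]
and the first factor is positive and does not depend on $m$. So
$D^{(m)}-C(1,2^m)$ is bounded above in probability, and $C(1,2^m)\to\infty$ in
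probability. By monotonicity, $C(0,\infty)=\infty$ almost surely.

\emph{(iv) implies (i).} Choose $T_0$ such that
$\varepsilon:=32\int_{T_0}^\infty\delta(t)\,dt/t<1/5$, and let $T>T_0$. Put
$t_0=T$. By Lemma \ref{lem:rot}, we can choose successively
$t_{j+1}\in[t_j/8,t_j/4]$ such that
$\eta_j:=\eta_{t_{j+1},t_j}\le16\,\delta(t_j)$. We stop at the first index $m$
with $t_m\le T_0$. By \eqref{delta}, $\sum_{j<m}\eta_j\le\varepsilon$.

Write $J_j=J_{t_{j+1},t_j}$ and $O_j=O_{t_{j+1},t_j}$, and set
\[
K_j=\E[J_{t_j,T}\,|\,X_{t_j}],\qquad\sigma_j^2=\E|K_j-\E K_j|^2 .
\]
Each $K_j$ is a contraction, $K_0=I$, and the Markov property gives
\[
K_{j+1}=\E\big[K_jO_j+K_j(J_j-O_j)\,\big|\,X_{t_{j+1}}\big].
\]
By \eqref{corr} and Lemma \ref{lem:rot},
$\sigma_{j+1}\le\frac12\sigma_j+\sqrt{2\eta_j}$. Since $\sigma_0=0$, it follows
that $\sum_j\sigma_j^2\le8\varepsilon$. For the means we have
\[
\E K_{j+1}-(\E K_j)O_j
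=\E\big[(K_j-\E K_j)(J_j-O_j)\big]+(\E K_j)(\E J_j-O_j),
\]
and the norm of the right-hand side is at most
$\sigma_j\sqrt{2\eta_j}+\eta_j$. These errors add up to at most
$5\varepsilon$. Thus $\E K_m$ lies within $5\varepsilon$ of the orthogonal
matrix $O_0\cdots O_{m-1}$.

By \eqref{deriv}, $K_m=\Jac F^T_{t_m}(X_{t_m})$, where
$F^T_s=P_{s,T}(\mathrm{id})-\E X_T$ is $1$-Lipschitz. Let $T\to\infty$. By
Lemma \ref{lem:cpt} we may assume that $t_m$ converges to some $s\le T_0$, and
that $F^T$ converges to a map $F$ whose $d$ components belong to $\cH$. By
dominated convergence, $\E\Jac F_s(X_s)$ lies within $5\varepsilon<1$ of an
orthogonal matrix. It is therefore invertible, and the components of $F$ are
linearly independent.
\end{proof}

\begin{rmrk}
Let $\rho=0$ and $\beta>2$, and suppose that $b(t,x)=0$ whenever
$|x|\le1+\beta\sqrt{t\log\log(e+t)}$. By the law of the iterated logarithm,
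$\sqrt2B$ stays in this region for ever with positive probability. So (iii)
holds, and $k=d$ for every drift satisfying (H2), however strong it is outside
the region.
\end{rmrk}

\begin{rmrk}
For $d=1$ the theorem determines $k$. In higher dimension the divergence cannot
detect the intermediate values. The drifts $(0,-x_2)$ and $(-x_2,x_1-x_2)$ on
$\R^2$ have Jacobians with the same symmetric part. With $\rho=0$, the first
one has $k=1$. For the second one $J_{s,t}\to0$, so $k=0$ by \eqref{deriv}.
\end{rmrk}

\section{Consequences for intermediate asymptotics}

\subsection{The Gaussian profile}

Let $z_t=\varphi_{0,t}(0)$, and let $\gamma_t$ be the law
$\cN(z_t,2\tau(t)e^{-2R(t)}I)$. This is the kernel of the Ornstein-Uhlenbeck
model, centred on an integral curve of $b$. For $\rho=0$ it is a heat kernel.

\begin{thrm}\label{th:gauss}
Under \textup{(H2)}, the following are equivalent:
\begin{enumerate}[(a)]
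\item $C(s,t)\to0$ in probability when $s\to\infty$ and $\tau(t)=2\tau(s)$;
\item $\|u_t-\gamma_t\|_1\to0$ for every orbit $u$;
\item $\delta(t)\to0$.
\end{enumerate}
\end{thrm}

\begin{proof}
Assume (a). Fix $m\ge1$ and let $s=2^{-m}t$, so that $C(s,t)\to0$ in
probability. By \eqref{mono},
\[
\E|\varphi_{s,t}(X_s)-z_t|^2\le\E|X_s-z_s|^2\le2d\,s .
\]
Integrate \eqref{TV} against $p_s$, and compare the Gaussian law which appears
there with $\gamma_t$. This gives
$\limsup\|p_t-\gamma_t\|_1\le c\,2^{-m/2}$, and $m$ is arbitrary. For another
orbit, \eqref{harn} and Pinsker's inequality give
$\|u_t-p_t\|_1\le\int\min(2,|x|/\sqrt{2t})\,du_0\to0$. Thus (b) holds.

Since $\delta\ge0$, (b) implies (c) by lower semicontinuity of the variance.
Finally, for $s\le t/2$, \eqref{det} gives
$\E[1-e^{-2C(t/2,t)}]\le\eta_{s,t}$. Averaging in $s$ and using Lemma
\ref{lem:rot}, we bound this expectation by $4\delta(t)$. So (c) implies (a).
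\end{proof}

These conditions are implied by those of Theorem \ref{th:crit}. The second
regime of Section 2 shows that they are strictly weaker.

\subsection{The decay exponents}

Assume (a). Let $\gamma=\cN(0,I)$, let $Z_t=(X_t-z_t)/\sqrt{2t}$, and let
$\pi_t$ be the law of $Z_t$. Then $\pi_t\to\gamma$ in total variation. All the
moments converge as well, by \eqref{lsi} and the bound $\E|Z_t|^2\le d$.

Along a sequence $t\to\infty$, we say that functions $\phi_t$, bounded in
$L^2(\pi_t)$, \emph{converge weakly} to $\phi\in L^2(\gamma)$ if
$\int\phi_tQ\,d\pi_t\to\int\phi Q\,d\gamma$ for every polynomial $Q$. Every
bounded sequence has a weakly convergent subsequence, and the norm is lower
semicontinuous. Let $E_n\subset L^2(\gamma)$ be spanned by the Hermite
polynomials of total degree $n$. The Mehler operator $M_\theta$ acts on $E_n$
as multiplication by $\theta^{n/2}$. It is compact for $0<\theta<1$, and it
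commutes with orthogonal changes of variables.

We also need hypercontractivity. By \eqref{lsi} and Gross's computation
\cite{G}, the norm $\|P_{r,t}f\|_{L^{q(r)}(p_r)}$ is nondecreasing in $r$ when
$f\ge0$ and $r(q(r)-1)$ is a positive constant. In dual form, for $q,q'>1$,
\begin{equation}\label{hyper}
\big|\E[\phi(Z_s)\psi(Z_t)]\big|\le\|\phi\|_{L^q(\pi_s)}\|\psi\|_{L^{q'}(\pi_t)}
\quad\text{if }(q-1)(q'-1)\ge s/t .
\end{equation}

\begin{lmm}\label{lem:mehler}
Assume (a), and consider a sequence $s,t\to\infty$ with
$s/t\to\theta\in(0,1)$. There are a subsequence and an orthogonal matrix $O$
with the following property. Whenever $\phi_s$ and $\psi_t$ converge weakly to
$\phi$ and $\psi$,
\[
\E[\phi_s(Z_s)\psi_t(Z_t)]\longrightarrow
\int M_\theta(\phi\circ O^{-1})\,\psi\,d\gamma .
\]
\end{lmm}

\begin{proof}
The maps $y\mapsto(\varphi_{s,t}(z_s+\sqrt{2s}\,y)-z_t)/\sqrt{2s}$ are
$1$-Lipschitz and fix the origin. A subsequence converges locally uniformly to
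a map $O$ with the same properties. Let $G,G'$ be independent with law
$\gamma$. By \eqref{TV}, the law of $(Z_s,Z_t)$ converges in total variation
to that of
\[
\big(G,\ \sqrt\theta\,O(G)+\sqrt{1-\theta}\,G'\big).
\]
The second marginal must be $\gamma$. Comparing variances gives
$\E|O(G)-O(G')|^2=\E|G-G'|^2$. So $O$ preserves distances, and it is an
orthogonal matrix.

If $\phi_s$ and $\psi_t$ are uniformly bounded functions, the conclusion
follows from this convergence in total variation and from the compactness of
$M_\theta$. In general, truncate them at height $K$, and fix
$q\in(1+\sqrt\theta,2)$. The truncation errors are $O(K^{1-2/q})$ in $L^q$. By
\eqref{hyper}, they change the expectation by $O(K^{1-2/q})$. Any weak limit
points of the truncated sequences are bounded in $L^2(\gamma)$, and by
Hölder's inequality they tend weakly to $\phi$ and $\psi$ as $K\to\infty$. We
conclude by using the compactness of $M_\theta$ once more.
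\end{proof}

\begin{thrm}\label{th:quant}
Assume \textup{(H2)} and the conditions of Theorem \ref{th:gauss}. Let $u$ and
$v$ be two orbits with compactly supported initial data. Then either
$H(u_t|v_t)=o(\tau^{-n})$ for every $n$, or there are an integer $n\ge1$ and a
slowly varying function $\mathcal L$ such that
\[
H(u_t|v_t)=\frac{\mathcal L(\tau(t))}{\tau(t)^n} .
\]
In the second case there are unit vectors $Q_t\in E_n$ such that
\[
\frac{u_t(x)-v_t(x)}{p_t(x)\sqrt{2H(u_t|v_t)}}
-Q_t\Big(\frac{e^{R(t)}(x-z_t)}{\sqrt{2\tau(t)}}\Big)\longrightarrow0
\quad\text{in }L^2(p_t).
\]
\end{thrm}

\begin{proof}
View $F_t=(u_t-v_t)/p_t$ as a function of $Z_t$, and let $N(t)$ be its norm in
$L^2(\pi_t)$. This norm is finite by \eqref{harn}. We have
$F_t(Z_t)=\E[F_s(Z_s)|Z_t]$ for $s<t$, so $N$ is nonincreasing. We may assume
that $N$ never vanishes.

Suppose that $s,t\to\infty$ with $s/t\to\theta\in(0,1)$, and that $F_s/N(s)$
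converges weakly to $f$. Then $\|f\|\le1$ and $\int f\,d\gamma=0$. Apply Lemma
\ref{lem:mehler}, first with a polynomial as $\psi_t$, and then with
$\psi_t=F_t/N(s)$. Along a subsequence, we get
\begin{equation}\label{step}
\frac{F_t}{N(s)}\to M_\theta(f\circ O^{-1})\ \text{weakly},\qquad
\frac{N(t)}{N(s)}\to\|M_\theta f\| .
\end{equation}

We now use a three-interval argument, as in \cite{S}. Let $M=M_{1/2}$ and
$r_j=N(2^{j+1})/N(2^j)\in(0,1]$. Suppose that $(r_j,r_{j+1})\to(r,r')$ along a
subsequence, with $r>0$, and let $f$ be a corresponding weak limit point of
$F_{2^j}/N(2^j)$. Two applications of \eqref{step} give
\[
r=\|Mf\|,\qquad r'=\frac{\|M^2f\|}{\|Mf\|}\ge\frac{\|Mf\|}{\|f\|}\ge r,
\]
by the Cauchy-Schwarz inequality. If $r'=r$, then $f$ is a unit vector of some
$E_n$ with $n\ge1$, and $r=2^{-n/2}$.

Let $\alpha>0$ not be of the form $2^{-n/2}$. If $r_j\ge\alpha>r_{j+1}$ held
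infinitely often, we would obtain a limit with $r=r'=\alpha$, which is
impossible. Such levels $\alpha$ are dense, so the sequence $(r_j)$ converges.
If its limit is $0$, then $N$ decays faster than every power. Otherwise the
limit is $2^{-n/2}$ for some $n\ge1$, and every weak limit point of
$F_{2^j}/N(2^j)$ is a unit vector of $E_n$.

In the second case, apply \eqref{step} with $s=2^j\in(t/4,t/2]$. It gives
$N(t)\sim(s/t)^{n/2}N(s)$, so $N$ is regularly varying with index $-n/2$. It
also shows that every weak limit point $Q$ of $F_t/N(t)$ is a unit vector of
$E_n$. Expanding the square, we see that $\|F_t/N(t)-Q\|_{L^2(\pi_t)}\to0$
along the corresponding sequence.

It remains to compare $H$ with $N^2$. Let $w_t=v_t/p_t$. By \eqref{harn} and
convexity, $\int w_t^2\,dp_t\to1$, and $\int w_t^{-3}\,dp_t$ is bounded for
$t\ge1$. By \eqref{hyper} with $q=2$ and $q'=4/3$, we have
$\|F_t\|_4\le N(t/3)$. With $\Phi$ as in \eqref{Hxi},
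\[
H(u_t|v_t)=\int w_t\,\Phi\Big(1+\frac{F_t}{w_t}\Big)\,dp_t
\le\int\frac{F_t^2}{w_t}\,dp_t=O\big(N(t/3)^2\big).
\]
This settles the first case. In the second case, $F_t^2/(w_tN(t)^2)$ is
bounded in $L^{6/5}(p_t)$ and $F_t^2/N(t)^2$ is bounded in $L^2(p_t)$, while
$w_t\to1$ and $F_t\to0$ in probability. Uniform integrability gives
$H(u_t|v_t)\sim N(t)^2/2$, which completes the proof.
\end{proof}

Every integer $n\ge1$ occurs for the heat equation, where it is the order of
the first moment in which $u_0$ and $v_0$ differ \cite{DZ}. The third regime
of Section 2 shows that the conclusion can fail without (a). We have not
determined whether a decay faster than every power can occur when
$u_0\ne v_0$.

\end{document}
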